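# Conserved Quantities and the Failure of Strong Convergence for Arbitrary Real Step Sizes in Proximal Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Algorithms for the proximal split feasibility problem commonly obtain strong convergence by adding an anchoring term to a gradient step. We show that no choice of step sizes, positive or negative, can replace this term, even when arbitrary nonnegative inertia is allowed. For every noncompact bounded linear operator, we construct a consistent problem on which every such unanchored iteration stays at a positive distance from the solution set, unless it starts at a solution. For compact operators of infinite rank, the same holds for all starting points outside a hyperplane. For problems in which the function on the domain space is zero, both hypotheses on the operator are necessary. The proof uses a well-ordered family of convex functions, each of which is a first integral of the gradient field wherever the earlier ones vanish.

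**Keywords:** proximal split feasibility problem; strong convergence; self-adaptive step size; negative step size; inertia; first integral

**MSC:** 47H09; 47J25; 90C25

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1}$$

Its proximal version replaces the sets by proper, lower semicontinuous, convex functions $\varphi$ on $H_1$ and $\phi$ on $H_2$. For $\epsilon>0$, put
$$\phi_\epsilon(w)=\min_u\Big\{\phi(u)+\frac1{2\epsilon}\|u-w\|^2\Big\},$$
and write $\operatorname{prox}_{\epsilon\phi}(w)$ for the minimizer [2]. The problem is

$$\min_{x\in H_1}\{\varphi(x)+\phi_\epsilon(Ax)\}. \tag{2}$$

Its solution set is denoted by $\Gamma$. We call (2) *consistent* if some minimizer of $\varphi$ is mapped by $A$ to a minimizer of $\phi$.

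Moudafi and Thakur [3] gave a weakly convergent algorithm for (2). Its step sizes are computed from the residuals, as in [4], so $\|A\|$ is not needed. Shehu and Iyiola [5], and then Zhu and Yao [6], obtained strong convergence with the direction

$$v(x)=A^*(I-\operatorname{prox}_{\epsilon\phi})Ax+(I-\operatorname{prox}_{\epsilon\varphi})x .$$

The algorithm of [6] can be written as

$$
\begin{cases}
y_n=x_n+\zeta_n(\gamma Tx_n-Fx_n),\qquad x_{n+1}=y_n-t_nv(y_n),\\[1mm]
t_n=\vartheta_n\tau_n\dfrac{\|(I-\operatorname{prox}_{\epsilon\phi})Ay_n\|^2+\|(I-\operatorname{prox}_{\epsilon\varphi})y_n\|^2}{2\|v(y_n)\|^2},
\end{cases} \tag{3}
$$

where $T$ is a contraction, $F$ is strongly positive, $\zeta_n\to0$ and $\sum\zeta_n=\infty$. The convergence proof there applies to consistent problems. We refer to the term containing $\zeta_n$ as the anchor.

**Remark 1.** The usual justification for an anchor is that particular unanchored methods can fail to converge in norm. This is known for averaged iterations [7], gradient flows [8], the proximal point algorithm [9], alternating and averaged projections [10,11], and the Douglas–Rachford algorithm [12]. It was recently shown for Cesàro means [13] and for FISTA and Nesterov's method [14]. Kopecká and Paszkiewicz [15] found three subspaces for which every nonzero starting point admits *some* divergent order of projections.

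These results do not decide whether a better rule for $t_n$ would make the anchor unnecessary. To settle this for all rules at once, we study the scheme

$$x_{n+1}=x_n+\sum_{i<n}\beta_{n,i}(x_n-x_i)-t_nv(x_n),\qquad \beta_{n,i}\ge0,\quad t_n\in\mathbb R. \tag{4}$$

The parameters may be unbounded, and they may be chosen with full knowledge of the problem and its solutions.

**Remark 2.** Negative steps have to be taken seriously. They can make a divergent method converge [16], and they receive separate treatment in lower bounds for gradient descent [17]. They are also the main difficulty here. A quantity that increases along $-v$ decreases along $v$, so a monotonicity argument is not enough. We need an exact conservation law.

We take $\varphi=0$ and show that the behavior of (4) falls into three cases.

- If $A$ is not compact, there is a consistent problem on which $\inf_n\operatorname{dist}(x_n,\Gamma)>0$ for all parameters in (4) and all $x_0\notin\Gamma$.
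- If $A$ is compact and of infinite rank, there is a consistent problem on which this holds for all $x_0$ outside a hyperplane. It cannot hold for all $x_0\notin\Gamma$ when $\emptyset\ne\Gamma\ne H_1$.
- If $A$ has finite rank and $\Gamma\neq\emptyset$, a constant step gives strong convergence, as is classical.

From Baillon [8] and Hundal [11] we borrow the idea of moving the iterate along an orthonormal sequence by ever slower planar rotations. Our construction makes these rotations conserve a convex function exactly. It then handles the points where that function vanishes by further conserved functions, arranged in a well-ordered family.

## 2. Preliminaries

We write $s^\pm=\max\{\pm s,0\}$. For real functions $U$ and $V$, the notation $U\preceq V$ means that $V-U$ is convex. If both are positively homogeneous of degree two, this implies $U\le V$. For quadratic forms the two relations are equivalent. The square root of a convex function that is positively homogeneous of degree two is sublinear.

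**Lemma 1** ([2]; [18, Theorem 18.15]). *Let $U$ be a continuous convex function on a Hilbert space, and let $K>0$. Then $U\preceq\frac K2\|\cdot\|^2$ if and only if $U$ has a $K$-Lipschitz gradient. If this holds with $K=1$, then $\theta=U^*-\frac12\|\cdot\|^2$ is proper, lower semicontinuous and convex, and*
$$U(w)=\min_u\{\theta(u)+\tfrac12\|u-w\|^2\},\qquad \nabla U=I-\operatorname{prox}_\theta .$$

We next introduce two planar functions with orthogonal gradients. Fix $\delta,\kappa\in(0,1]$. For $0\le\alpha\le\pi/2$, set

$$\lambda(\alpha)=\frac{\cos^2\alpha+\kappa^2\sin^2\alpha+\delta(1-\kappa^2)\sin\alpha\cos\alpha}{\delta(\sin^2\alpha+\kappa^2\cos^2\alpha)+(1-\kappa^2)\sin\alpha\cos\alpha},\qquad \rho(\alpha)=\exp\Big(-\int_0^\alpha\lambda\Big),$$

$$Y(\alpha)=e^{\delta(\alpha-\pi/2)}(\kappa\cos\alpha,\ \sin\alpha),\qquad Z(\alpha)=\rho(\alpha)(\kappa^{-1}\sin\alpha,\ -\cos\alpha).$$

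Clearly $\langle Y(\alpha),Z(\alpha)\rangle=0$. When $\kappa=1$, we have $\rho(\alpha)=e^{-\alpha/\delta}$, and both curves are logarithmic spirals.

For $p=(a,b)$ with $a\ge0$, define

$$\Psi_\delta(a,b)=\max_\alpha e^{\delta(\alpha-\pi/2)}(a\cos\alpha+b\sin\alpha),\qquad G_{\delta,\kappa}(a,b)=\max_\alpha\langle Z(\alpha),p\rangle .$$

Thus $\max_\alpha\langle Y(\alpha),p\rangle=\Psi_\delta(\kappa a,b)$. Both functions are sublinear and nondecreasing in $a$. The definitions give

$$\max\{e^{-\pi\delta/2}a,\ b^+\}\le\Psi_\delta(a,b)\le\sqrt{a^2+(b^+)^2}, \tag{5}$$

$$\max\{\rho(\pi/2)a/\kappa,\ b^-\}\le G_{\delta,\kappa}(a,b)\le a/\kappa+b^-. \tag{6}$$

The *angle* of $p$, for the parameters $(\delta,\kappa)$, is

$$
\alpha(p)=\begin{cases}
0,& b\le-\delta\kappa a,\\
\pi/2,& \delta b\ge\kappa a,\ p\ne0,\\
\arctan\dfrac{\delta\kappa a+b}{\kappa a-\delta b},&\text{otherwise.}
\end{cases}
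$$

**Lemma 2.**

(i) *Both $\langle Y(\cdot),p\rangle$ and $\langle Z(\cdot),p\rangle$ attain their maxima at $\alpha(p)$.*

(ii) *Let $\kappa=1$. The functions $\frac12\Psi_\delta(|a|,b)^2$ and $\frac12G_{\delta,1}(|a|,b)^2$ are convex on $\mathbb R^2$. Their gradients are Lipschitz with constants $1+4\delta$ and $4$, respectively. For $a\ge0$, these gradients are $\Psi_\delta(p)Y(\alpha(p))$ and $G_{\delta,1}(p)Z(\alpha(p))$.*

**Proof.** (i) The derivatives $Y'$ and $Z'$ are positive multiples of

$$\big(\kappa(\delta\cos\alpha-\sin\alpha),\ \delta\sin\alpha+\cos\alpha\big)\quad\text{and}\quad\big(\kappa^{-1}(\cos\alpha-\lambda\sin\alpha),\ \sin\alpha+\lambda\cos\alpha\big).$$

The formula for $\lambda$ says exactly that these vectors are parallel. Their second components are positive. Hence $\langle Y',p\rangle$ and $\langle Z',p\rangle$ both have the sign of

$$(\delta\kappa a+b)\cos\alpha-(\kappa a-\delta b)\sin\alpha .$$

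Since $a\ge0$, this expression is nonnegative before $\alpha(p)$ and nonpositive after it.

(ii) Each function is half the square of a nonnegative convex function, so it is convex. For $a>0$, the vectors $Y(\alpha(p))$ and $Z(\alpha(p))$ are subgradients of $\Psi_\delta$ and $G_{\delta,1}$. They depend continuously on $p$, so they are gradients.

In the sectors where the angle is $0$ or $\pi/2$, each of the two squared functions equals $b^2/2$ or $ca^2/2$ with $0<c\le1$. These sectors and their reflections cover a neighborhood of every point $(0,b)$ with $b\ne0$. The gradients tend to zero at the origin. Thus the even extensions are $C^1$ and have the stated gradients.

In the remaining sector, use polar coordinates $(r,\chi)$ and put $\omega=\arctan\delta$. Then $\alpha(p)=\chi+\omega$ and

$$\Psi_\delta=r\cos\omega\,e^{\delta(\chi+\omega-\pi/2)},\qquad G_{\delta,1}=r\sin\omega\,e^{-(\chi+\omega)/\delta}.$$

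If $u$ is a constant multiple of $e^{2s\chi}$, the Hessian of $\frac12r^2u$ in the polar frame is

$$u\begin{pmatrix}1&s\\ s&1+2s^2\end{pmatrix}.$$

Its norm is at most $u(1+|s|+2s^2)$. For $\Psi_\delta$ we have $s=\delta$ and $u\le1$. For $G_{\delta,1}$ we have $s=-1/\delta$ and $u\le\delta^2$. The Lipschitz bounds follow. □

The next function acts as a switch, since it ignores its second argument until that argument exceeds the first. For $0<\delta\le\frac14$ and $a,z\ge0$, define $S_\delta(a,z)\ge0$ by

$$
S_\delta(a,z)^2=\begin{cases}
a^2,& z\le a,\\
a^2+2\delta(z-a)^2,& a\le z\le2a,\\
(1-2\delta)a^2+\delta z^2,& 2a\le z.
\end{cases}
$$

**Lemma 3.** *The function $\frac12S_\delta(|a|,|z|)^2$ is convex and has a $(1+4\delta)$-Lipschitz gradient. Its derivative in $z$ vanishes when $0\le z\le a$. Moreover, $S_\delta$ is sublinear and nondecreasing in each variable, and $S_\delta(a,z)\ge\max\{a,\sqrt\delta\,z\}$.*

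**Proof.** The values and gradients of the quadratic pieces agree on their common boundaries. The Hessian of each piece of $\frac12S_\delta^2$ lies between $0$ and $(1+4\delta)I$. This proves the first two assertions. A convex function that is even in a variable is nondecreasing in it on $[0,\infty)$. The remaining assertions follow from this and from homogeneity. □

**Lemma 4.** *Let $W:\mathbb R^2\to\mathbb R$ be convex and even in its first variable, and suppose that $W/2$ has a $K$-Lipschitz gradient. Let $u\ge0$ be convex and let $\ell$ be linear. If $W$ is also even in its second variable, $\ell$ may instead be nonnegative and convex. Then*
$$W(u,\ell)\preceq K(u^2+\ell^2).$$

**Proof.** By Lemma 1, the function $K(a^2+b^2)-W(a,b)$ is convex. It is nondecreasing on $[0,\infty)$ in each variable in which it is even. Its composition with $(u,\ell)$ is therefore convex. □

## 3. Main Results

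Throughout this section, $\varphi=0$ and $\epsilon>0$ is fixed. For the construction, assume that $A$ has infinite rank.

We first choose an orthogonal decomposition $(\ker A)^\perp=\bigoplus_{j\in J}E_j$, with projections $P_j$, and numbers $\sigma_j>0$ such that

$$\sum_{j\in J}\sigma_j^2\|P_jx\|^2\le\|Ax\|^2. \tag{7}$$

The indices are pairs $j=(m,k)$, ordered lexicographically. We call $m$ the *row* of $j$. We also choose a bijection $\nu:\{1,2,\dots\}\to J$ such that the row of $\nu(m)$ is less than $m$.

(I) *$A$ is not compact.* For some $\sigma>0$, the spectral subspace $E$ of $|A|=(A^*A)^{1/2}$ for $(\sigma,\infty)$ is infinite-dimensional. Let $J=\{(m,k):m,k\ge0\}$.

- For $m\ge1$, let $E_j=\mathbb Re_j$ and $\sigma_j=\sigma$, where the $e_j$ are orthonormal vectors in $E$.
- Let $E_{(0,0)}$ be the orthogonal complement of these vectors in $E$.
- For $k\ge1$, let $E_{(0,k)}$ be the spectral subspace for $(2^{-k}\sigma,2^{1-k}\sigma]$.
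- Put $\sigma_{(0,k)}=2^{-k}\sigma$ and $\nu(2^r(2k+1))=(r,k)$.

The spaces in row $0$ may be trivial.

(II) *$A$ is compact.* Let $J=\{(m,0):m\ge0\}$ and $\nu(m)=(m-1,0)$. Take an orthonormal basis $(e_j)$ of $(\ker A)^\perp$ with $|A|e_j=\sigma_je_j$, and put $E_j=\mathbb Re_j$.

In both cases, set $\xi_j(x)=\|P_jx\|$ in row $0$ and $\xi_j(x)=\langle x,e_j\rangle$ in the other rows. For $j=(m,k)$ with $m\ge1$, let $\delta_j=2^{-m-k-3}$, so that $\sum_j\delta_j\le\frac14$. When $k\ge1$, write $j'=(m,k-1)$.

Take weights

$$0<c_m\le\min\{1,\sigma_{\nu(m)},\sigma_{(m,0)}\}. \tag{8}$$

One more restriction on them will be imposed in (12). Put $\kappa_{(m,0)}=c_m\sqrt{\delta_{(m,0)}}$, and put $\kappa_{(m,k)}=1$ for $k\ge1$.

We now define two families of nonnegative sublinear functions. The functions $N_j$ build the objective, and the functions $M_j$ build the conserved quantities. Start with $\bar N_0=0$, and with $M_j=\xi_j$ in row $0$. For $m\ge1$ and $j=(m,0)$, set

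$$z_m=c_mG_{\delta_j,1}(\xi_{\nu(m)}^+,\xi_j),\qquad N_j=S_{\delta_j}(\bar N_{m-1},z_m),\qquad M_j=\Psi_{\delta_j}(M_{\nu(m)},\xi_j). \tag{9}$$

For $j=(m,k)$ with $m,k\ge1$, set

$$N_j=\Psi_{\delta_j}(N_{j'},-\xi_j),\qquad M_j=G_{\delta_j,\kappa_{j'}}(\xi_{j'}^-,-\xi_j). \tag{10}$$

Let $\bar N_m=\lim_kN_{(m,k)}$ in case (I), and let $\bar N_m=N_{(m,0)}$ in case (II). Finally, let $N=\lim_m\bar N_m$.

**Lemma 5.** *These pointwise limits exist, and the following hold.*

(i) *Each of the functions $N_j,\bar N_m,N$ is at least half of every one constructed before it.*

(ii) *There is $L>0$ such that $N_j^2,\ \bar N_m^2,\ N^2\preceq L\|A\cdot\|^2$.*

(iii) *For $j$ outside row $0$, we have $N_j\ge\kappa_j\xi_j^-$. Equality holds wherever $\xi_h=0$ for all $h<j$.*

(iv) *There is a proper, lower semicontinuous, convex function $\phi$ on $H_2$, with $\min\phi=\phi(0)=0$, for which*
$$\epsilon\phi_\epsilon(Ax)=\frac{N(x)^2}{2L},\qquad v=\frac{\nabla(N^2)}{2L},\qquad \Gamma=\ker A .$$

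**Proof.** Lemmas 2–4 give

$$N_j^2\preceq(1+4\delta_j)\big(\bar N_{m-1}^2+4c_m^2(\xi_{\nu(m)}^2+\xi_j^2)\big)$$

in (9), and $N_j^2\preceq(1+4\delta_j)(N_{j'}^2+\xi_j^2)$ in (10). The product of all the factors $1+4\delta_j$ is less than $3$. Convexity is preserved by pointwise limits. Hence the square of every function constructed so far is $\preceq3q$, where

$$q=\sum_{m,k\ge1}\xi_{(m,k)}^2+4\sum_{m\ge1}c_m^2\big(\xi_{\nu(m)}^2+\xi_{(m,0)}^2\big).$$

The first sum is absent in case (II). By (7) and (8), the quadratic form $3q$ is at most $L\|A\cdot\|^2$ for some $L$.

We also have $N_j\ge\bar N_{m-1}$ in (9) and $N_j\ge e^{-\pi\delta_j/2}N_{j'}$ in (10). Each sequence whose limit we take is therefore bounded, and it becomes nondecreasing after multiplication by a convergent product. So the limits exist in turn, and (ii) holds. Since $e^{-\pi/8}>\frac12$, we obtain (i). Part (iii) follows from (5), (6) and Lemma 3.

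Suppose that $N(x)=0$. By (i), every $N_j(x)$ vanishes, and hence so does every $z_m(x)$. Part (iii) gives $\xi_j(x)\ge0$ for all $j$. Inequality (6) and the surjectivity of $\nu$ give $\xi_j(x)\le0$ for all $j$. Together with (ii), this shows that the zero set of $N$ is $\ker A$.

Since $N$ is sublinear, (ii) gives $|N(x)-N(u)|\le\sqrt L\|Ax-Au\|$. We can therefore define $\psi(Ax)=N(x)^2/(2L)$ and extend $\psi$ continuously to $\overline{\operatorname{ran}}A$. Extend it to $H_2$ by composing with the orthogonal projection onto that subspace. Then $\psi$ is convex and $\psi\preceq\frac12\|\cdot\|^2$.

Let $\theta$ be given by Lemma 1 for $U=\psi$. We have $\theta\ge\psi\ge0$ and $\theta(0)=-\inf\psi=0$. Thus $\phi=\theta/\epsilon$ satisfies (iv). □

By Lemma 1, all the functions in Lemma 5(ii) are differentiable.

Outside row $0$, let $\alpha_j(x)$ be the angle of the pair of arguments defining $M_j(x)$. The parameters are $(\delta_j,1)$ in (9) and $(\delta_j,\kappa_{j'})$ in (10). We call $j$ *flat at $x$* in each of the following cases:

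- $j$ is in row $0$;
- $M_j$ is given by (9) and $\alpha_j(x)=\pi/2$;
- $M_j$ is given by (10) and $\alpha_j(x)=0$.

If $j$ is flat at $x$, then $M_j(x)=\xi_j(x)$.

**Lemma 6.** *For each $m\ge1$ there is $C_m\ge1$, which depends on the weights only through $c_1,\dots,c_{m-1}$, such that*

$$M_{\nu(m)}(x)\le C_m\bar N_{m-1}(x)\quad\text{whenever }\nu(m)\text{ is not flat at }x. \tag{11}$$

**Proof.** We use induction on $m$. Suppose that $j=\nu(m)=(r,k)$ is not flat at $x$. Then $1\le r\le m-1$.

If $k\ge1$, then $\alpha_j(x)>0$ gives $\xi_j^+\le\xi_{j'}^-$ at $x$. By (6) and Lemma 5,
$$M_j\le2\kappa_{j'}^{-1}\xi_{j'}^-\le4\kappa_{j'}^{-2}\bar N_{m-1}.$$

If $k=0$, then $\alpha_j(x)<\pi/2$ gives $\delta_j\xi_j\le M_{\nu(r)}$ at $x$. By (5) and the induction hypothesis,
$$M_j\le(1+\delta_j^{-1})M_{\nu(r)}\le(1+\delta_j^{-1})\big(\xi_{\nu(r)}^++C_r\bar N_{r-1}\big).$$
Also, $N_j\ge\sqrt{\delta_j}\,z_r\ge\kappa_je^{-\pi/(2\delta_j)}\xi_{\nu(r)}^+$. Lemma 5(i) now gives (11). □

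From now on, the weights are chosen successively so that (8) holds and

$$c_mC_m\le\tfrac12. \tag{12}$$

Call $i\in J$ a *source* if it is not of the form $(m,0)$ with $m\ge1$. Its *chain* is
$$j_0=i,\qquad j_{l+1}=(\nu^{-1}(j_l),0).$$
Rows increase strictly along a chain. Every index $j$ lies in exactly one chain, and the source of that chain is at most $j$.

By (5),
$$e^{-\pi\delta_{j_l}/2}M_{j_{l-1}}\le M_{j_l}\le\big(M_{j_{l-1}}^2+\xi_{j_l}^2\big)^{1/2}.$$
Hence the sublinear function $\Phi_i=\lim_lM_{j_l}$ exists. Since $M_j\ge\xi_j$ for every $j$, we obtain

$$\tfrac12\xi_{j_l}(x)\le\tfrac12M_{j_l}(x)\le\Phi_i(x)\le K_i\operatorname{dist}(x,\ker A)\qquad(l\ge0). \tag{13}$$

Here $K_i$ is a constant, and $K_i=1$ for $i$ in row $0$. For a source outside row $0$, inequalities (6) and (13) show that

$$\xi_{i'}(x)<0\quad\Longrightarrow\quad\Phi_i(x)>0. \tag{14}$$

Put $D_i=H_1$ if $i$ is in row $0$. For any other source, put
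$$D_i=\{x:\ \xi_h(x)=0\text{ for all }h<i',\ \ \xi_{i'}(x)\le0\}.$$

The following conservation law is the key to the proof.

**Lemma 7.** *For every source $i$ and every $x\in D_i$, there is $w\in\partial\Phi_i(x)$ with $\langle w,v(x)\rangle=0$.*

**Proof.** *Step 1: the subgradient.* If $i$ is in row $0$, let $w_0=P_ix/\|P_ix\|$, with $w_0=0$ when $P_ix=0$. Otherwise, let
$$w_0=-Z_1e_{i'}-Z_2e_i,$$
where $(Z_1,Z_2)=Z(\alpha_i(x))$ for the parameters $(\delta_i,\kappa_{i'})$. For $l\ge1$, let
$$w_l=p_lw_{l-1}+q_le_{j_l},$$
where $(p_l,q_l)=Y(\alpha_{j_l}(x))$ for the parameters $(\delta_{j_l},1)$.

By Lemma 2(i) and induction, $\langle w_l,u\rangle\le M_{j_l}(u)$ for all $u$, with equality at $u=x$. Here we use $Z_1\ge0$, $p_l\ge0$ and, outside row $0$, the condition $\xi_{i'}(x)\le0$.

We have $p_l^2+q_l^2\le1$ and $w_{l-1}\perp e_{j_l}$, so $\|w_l\|\le\max\{1,\|w_0\|\}$. Each component of $w_l$ converges because $0\le p_l\le1$. Thus $w_l$ converges weakly to some $w$, and $w\in\partial\Phi_i(x)$. For every $l$,

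$$w-\Big(\prod_{s>l}p_s\Big)w_l\in\overline{\operatorname{span}}\{e_{j_s}:s>l\}. \tag{15}$$

The components of $w$ vanish outside the chain, except possibly at $i'$ when $i$ is not in row $0$. Note also that if $j_l$ is flat at $x$ and $\xi_{j_l}(x)>0$, then $w_l$ is the unit vector $\nabla\xi_{j_l}(x)$.

*Step 2: active switches.* Let $j=(m,0)>i$, and suppose that $z_m(x)>\bar N_{m-1}(x)$. We claim that

$$\langle w,\nabla z_m(x)\rangle=0. \tag{16}$$

Write $h=\nu(m)$. Let $\beta$ be the angle of $(\xi_h^+(x),\xi_j(x))$ for the parameters $(\delta_j,1)$. Since $z_m(x)>0$, Lemma 2(ii) gives two possibilities.

- If $\beta=0$, then $\nabla z_m(x)=-c_me_j$.
- If $\beta>0$, then $\xi_h(x)>0$ and $\nabla z_m(x)=c_m\big(Z_1(\beta)\nabla\xi_h(x)+Z_2(\beta)e_j\big)$.

Suppose first that $j$ is not in the chain of $i$. Then neither is $h$, and $P_jw=0$. We can have $P_hw\ne0$ only if $i$ is outside row $0$ and $h=i'$. In that case $\xi_h(x)\le0$, so $\beta=0$. Thus (16) holds.

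Suppose next that $j=j_l$, so that $h=j_{l-1}$.

If $h$ is flat at $x$, then $M_h(x)=\xi_h^+(x)$, and hence $\alpha_j(x)=\beta$. When $\beta=0$, we get $q_l=0$ and $P_jw=0$. When $\beta>0$, relation (15) shows that the component of $w$ in $E_h\oplus E_j$ is a multiple of
$$Y_1(\beta)\nabla\xi_h(x)+Y_2(\beta)e_j .$$
Since $\|\nabla\xi_h(x)\|=1$ and $Y(\beta)\perp Z(\beta)$, equation (16) follows.

If $h$ is not flat at $x$, then (11), (6) and (12) give, at $x$,
$$M_h\le C_m\bar N_{m-1}<C_mz_m\le\tfrac12(\xi_h^++\xi_j^-)\le\tfrac12(M_h+\xi_j^-).$$
Therefore $\xi_h^+\le M_h<\xi_j^-$. This forces $\beta=0$ and $\alpha_j(x)=0$. Again $P_jw=0$, and (16) holds.

*Step 3: induction along the construction.* Call one of the functions $N_j,\bar N_m,N$ *stationary* if its square has zero derivative at $x$ in the direction $w$. By convexity and differentiability, this means that $x$ minimizes it on the line $x+\mathbb Rw$. The property therefore passes to the pointwise limits in the construction.

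If $i$ is in row $0$, the induction starts from $\bar N_0=0$. Otherwise it starts from $N_i$, which we now show to be stationary.

All coordinates before $i'$ vanish on the line $x+\mathbb Rw$. By Lemma 5(iii), on this line
$$N_i=\Psi_{\delta_i}(\kappa_{i'}a^+,b),\qquad (a,b)=(-\xi_{i'},-\xi_i).$$
At $x$ we have $a\ge0$. By Lemma 2(ii), the gradient of the square with respect to $(a,b)$ is $2N_i(x)Y(\alpha_i(x))$, for the parameters $(\delta_i,\kappa_{i'})$. By (15), the direction $w$ has $(a,b)$-components proportional to $Z(\alpha_i(x))$. Thus $N_i$ is stationary.

For each later index $j$ outside row $0$, we have $N_j^2=W(u,\ell)$. Here $W$ is $C^1$ and even in its first variable, and $(u,\ell)$ is either $(\bar N_{m-1},z_m)$ or $(N_{j'},-\xi_j)$. Both $u$ and $\ell$ are Lipschitz, so

$$N_j(x+sw)^2-N_j(x)^2=\partial_1W\,[u(x+sw)-u(x)]+\partial_2W\,[\ell(x+sw)-\ell(x)]+o(s).$$

Assume that $u$ is stationary. If $u(x)>0$, the first bracket is $o(s)$. If $u(x)=0$, then $\partial_1W=0$.

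It remains to consider the second term. In (10), its bracket vanishes because $P_jw=0$. In (9), either $\partial_2W=0$ by Lemma 3, or $z_m(x)>\bar N_{m-1}(x)$ and the bracket is $o(s)$ by (16). So $N_j$ is stationary.

Proceeding row by row and passing to the limits, we conclude that $N$ is stationary. By Lemma 5(iv), $\langle w,v(x)\rangle=0$. □

We can now state the main result.

**Theorem 1.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator, let $\epsilon>0$, and let $\varphi=0$. Consider all sequences generated by (4), with arbitrary $t_n\in\mathbb R$ and $\beta_{n,i}\ge0$.*

(a) *If $A$ is not compact, there is a consistent problem (2) with $\Gamma=\ker A$ on which every such sequence with $x_0\notin\Gamma$ satisfies*
$$\inf_{n\ge0}\operatorname{dist}(x_n,\Gamma)>0 .$$

(b) *If $A$ is compact and of infinite rank, there are a consistent problem (2) with $\Gamma=\ker A$ and a unit vector $e$ such that every such sequence satisfies*
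$$\operatorname{dist}(x_n,\Gamma)\ge\tfrac12|\langle x_0,e\rangle|\qquad(n\ge0).$$

(c) *If $A$ is compact, then for every $\phi$ with $\emptyset\ne\Gamma\ne H_1$ there are $x_0\notin\Gamma$ and $t_0>0$ for which $x_1\in\Gamma$. If $A$ has finite rank and $\Gamma\ne\emptyset$, the choice $t_n=\|A\|^{-2}$, $\beta_{n,i}=0$ gives strong convergence to a solution from every starting point.*

**Proof.** For (a) and (b), take $\phi$ from Lemma 5(iv). The problem is consistent because $0$ minimizes $\phi$.

We first show that if all iterates lie in $D_i$, then $\Phi_i(x_n)$ is nondecreasing. Suppose that this holds up to index $n$, and take $w\in\partial\Phi_i(x_n)$ from Lemma 7. Applying the subgradient inequality twice, we get

$$
\begin{aligned}
\Phi_i(x_{n+1})-\Phi_i(x_n)&\ge\sum_{s<n}\beta_{n,s}\langle w,x_n-x_s\rangle-t_n\langle w,v(x_n)\rangle\\
&\ge\sum_{s<n}\beta_{n,s}\big(\Phi_i(x_n)-\Phi_i(x_s)\big)\ge0 .
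\end{aligned} \tag{17}
$$

The step size has dropped out, whatever its sign or size.

(b) Take $i=(0,0)$ and $e=e_{(0,0)}$. Then $D_i=H_1$, so (13) and (17) give
$$\operatorname{dist}(x_n,\Gamma)\ge\Phi_i(x_n)\ge\Phi_i(x_0)\ge\tfrac12|\langle x_0,e\rangle| .$$

(a) Since $x_0\notin\ker A$, some $\xi_j(x_0)$ is nonzero. If it is positive, (13) gives a source $i$ with $\Phi_i(x_0)>0$. If it is negative, (14) gives such a source, namely the next index in the row of $j$.

The set $J$ is well ordered. Hence there is a least source $i$ such that $\Phi_i(x_{n_0})>0$ for some $n_0$. We claim that every iterate lies in $D_i$. This is trivial if $i$ is in row $0$, so assume that it is not.

Every $h<i$ lies in a chain whose source precedes $i$. The minimality of $i$ and (13) give $\xi_h(x_n)\le0$ for all $n$. In particular, $\xi_{i'}(x_n)\le0$.

Now let $h<i'$. If $h$ is in row $0$, then $\xi_h\ge0$ by definition. Otherwise, the next index in the row of $h$ is a source preceding $i$, so (14) gives $\xi_h(x_n)\ge0$. Thus $\xi_h(x_n)=0$, which proves the claim.

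By (13) and (17),
$$\operatorname{dist}(x_n,\Gamma)\ge\Phi_i(x_{n_0})/K_i>0\qquad(n\ge n_0).$$

No earlier iterate lies in $\Gamma$ either. Otherwise, setting all subsequent parameters to zero would give a sequence of the form (4) that contradicts what we have just proved. This establishes (a).

(c) Let $f=\epsilon\phi_\epsilon\circ A$, so that $v=\nabla f$. Take a closed ball, centered at some $z\in\Gamma$, that contains a point outside $\Gamma$. Let $r$ be its radius. Since $A$ is compact, $f$ is weakly sequentially continuous. It therefore attains its maximum over the ball at some $x_0\notin\Gamma$.

We have $v(x_0)\ne0$, and $\langle v(x_0),u-x_0\rangle\le0$ for all $u$ in the ball. Hence $x_0-z=r\,v(x_0)/\|v(x_0)\|$. The step $t_0=r/\|v(x_0)\|$ gives $x_1=z$.

Finally, $I-\|A\|^{-2}v$ is firmly nonexpansive with fixed point set $\Gamma$. Its iterates therefore converge weakly to a point of $\Gamma$ [18]. If $A$ has finite rank, they lie in the finite-dimensional affine space $x_0+\operatorname{ran}A^*$, so the convergence is strong. □

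**Remark 3.** When $\varphi=0$, scheme (4) contains the algorithm of [3], gradient methods with any line search or step-size schedule, and the heavy-ball method. It also contains Nesterov's method and FISTA, once their extrapolated points are listed among the iterates.

The condition $\beta_{n,i}\ge0$ cannot be removed. Anchoring at $x_0$ is the choice $\beta_{n,0}=-\zeta_n$, and it gives strong convergence under the hypotheses of [6]. Theorem 1 makes no claim about other methods that move back toward earlier points, such as extragradient methods, or about operator-valued step sizes.

We next apply the theorem to the minimum-norm algorithm in [6, Corollary 1]. On our example, the distance to the solution set decays at exactly the order supplied by the anchor.

**Corollary 1.** *Consider the problem constructed for Theorem 1(a). Let $x_0\notin\Gamma$, $\zeta_n\in[0,1)$ and $t_n\in\mathbb R$, and define*
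$$y_n=(1-\zeta_n)x_n,\qquad x_{n+1}=y_n-t_nv(y_n).$$
*Then $v(y_n)\ne0$ for all $n$. There is $d>0$, depending on $x_0$ and the parameters, such that*
$$\operatorname{dist}(x_n,\Gamma)\ge d\prod_{s<n}(1-\zeta_s).$$
*If $t_n$ is given by (3) with $0<\vartheta_n\tau_n\le4$, then also*
$$\operatorname{dist}(x_n,\Gamma)\le\operatorname{dist}(x_0,\Gamma)\prod_{s<n}(1-\zeta_s).$$
*In that case, $\operatorname{dist}(x_n,\Gamma)\to0$ if and only if $\sum\zeta_n=\infty$.*

**Proof.** The map $v$ is positively homogeneous, and $\Gamma$ is a subspace. The points $u_n=x_n/\prod_{s<n}(1-\zeta_s)$ therefore satisfy $u_{n+1}=u_n-t_nv(u_n)$. Theorem 1(a) gives the first two assertions.

For $z\in\Gamma$, firm nonexpansiveness gives
$$\langle v(y_n),y_n-z\rangle\ge\|(I-\operatorname{prox}_{\epsilon\phi})Ay_n\|^2 .$$
The steps in (3) thus satisfy $0\le t_n\|v(y_n)\|^2\le2\langle v(y_n),y_n-z\rangle$. It follows that $\|x_{n+1}-z\|\le\|y_n-z\|$, which proves the upper bound. □

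The same obstruction occurs for problem (1) and for fixed point iterations.

**Corollary 2.**

(i) *Let $A$ be noncompact, and put $\tilde Ax=(Ax,0)\in H_2\times\mathbb R$. There is a closed convex cone $Q\subset H_2\times\mathbb R$ with $\tilde A^{-1}Q=\ker A$ such that the conclusion of Theorem 1(a) holds for problem (1) with $C=H_1$, operator $\tilde A$ and $v=\tilde A^*(I-\operatorname{proj}_Q)\tilde A$.*

(ii) *Every infinite-dimensional real Hilbert space has a proximity operator $R$ with $\operatorname{Fix}(R)=\{0\}$ and the following property. For every $x_0\ne0$ and every real sequence $(t_n)$, the iteration $x_{n+1}=(1-t_n)x_n+t_nRx_n$ satisfies $\inf_n\|x_n\|>0$.*

**Proof.** (i) The function $\theta=\psi^*-\frac12\|\cdot\|^2$ in the proof of Lemma 5 is nonnegative, lower semicontinuous, convex and positively homogeneous of degree two. Hence
$$Q=\{(u,r):\sqrt{2\theta(u)}\le r\}$$
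is a closed convex cone. Moreover,
$$\tfrac12\operatorname{dist}(\tilde Ax,Q)^2=\min_u\{\theta(u)+\tfrac12\|u-Ax\|^2\}=\psi(Ax).$$
The solution set and the direction $v$ are therefore those of Theorem 1(a).

(ii) Apply Theorem 1(a) with $A=I$, and take $R=\operatorname{prox}_{\epsilon\phi}$. □
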